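\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\argmin{\mathop{\rm argmin}}
\def\sign{\mathop{\rm sign}}
\def\pen{\mathop{\rm pen}\nolimits}
\def\TV{\mathop{\rm TV}}

\begin{document}

\title{\Large \bf On the Minimax Rate of the Personalized\\ Minimum Clinically Important Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The personalized minimum clinically important difference (MCID) is the measurement $c^*(z)$ at which a patient with profile $z$ is as likely as not to report improvement. Hedayat, Wang and Xu bounded the error of an estimate of $c^*$ using a low noise exponent $\alpha$, a H\"older exponent $\gamma$ of the response curve, and a bracketing entropy. This paper finds the best possible rate under covering entropy alone. If $c^*$ lies in a class with $L_r$ entropy $O(\epsilon^{-\rho})$ and $\gamma\le r$, an estimate built from local pairwise comparisons converges at the rate $n^{-1/\kappa}$, where
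$$\kappa=1+2/\alpha+\rho+(1/\alpha-\gamma)(\rho/r-1)_+ .$$
It needs none of these exponents as input, and a logarithmic factor appears only when $\rho=r$. A matching lower bound is proved. Over Besov balls $B^s_{p,\infty}([0,1]^d)$ with $\gamma\le p$, the minimax exponent is shown to be the reciprocal of $1+2/\alpha+d/s+(1/\alpha-\gamma)(d/(sp)-2)_+$. Thus the H\"older condition on the response curve affects the exponent exactly when $s<d/(2p)$.
\end{abstract}

\section{Introduction}

A treatment may change a clinical measurement by an amount that patients do not notice. The minimum clinically important difference (MCID; Jaeschke et al., 1989) is meant to separate such changes from those that matter. Since patients differ in what they regard as an improvement, the threshold should be allowed to depend on their clinical profiles.

Hedayat, Wang and Xu (2013) defined the personalized MCID $c^*(z)$ through a classification problem, and estimated it with a penalized $\psi_\delta$-loss. Their main theorem (Theorem 2 there) gives
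$$|\hat c(Z)-c^*(Z)|=O_p\big((\beta_n^2\log\beta_n^{-2})^{\alpha/(\alpha+2)}\big).$$
Here $\alpha$ is a low noise exponent. The quantity $\beta_n^2$ is determined by an approximation error, a bracketing entropy integral, and a H\"older exponent $\gamma$ of the response curve. No lower bound is given, and it is left unclear whether $\gamma$ plays a real role.

Later theory for the MCID has concentrated on linear thresholds (Feng et al., 2022). For nonparametric thresholds, the sharpest results we know come from the estimation of classification boundaries. Let the entropy be of order $\epsilon^{-\rho}$, and write $\kappa_0=1+2/\alpha+\rho$. Under $L_1$ bracketing, Mammen and Tsybakov (1999) obtain the rate $n^{-1/\kappa_0}$ for $\rho<1$, and prove that it is a lower bound for H\"older classes. For $\rho>1$ their rate drops to $n^{-1/((1+1/\alpha)(1+\rho))}$ unless a further approximation condition holds. Audibert (2004) studies risk minimization on nets under covering entropy. Tsybakov and van de Geer (2005) reach $n^{-1/\kappa_0}$ up to logarithms for every $\rho$. They require approximation in the supremum norm and a two-sided margin condition, which corresponds to $\gamma=1/\alpha$. Han (2021) treats $\rho>1$ under bracketing and bounded noise, and Garc\'ia and Petersen (2025) treat noiseless labels. None of these results gives the optimal rate, for general $\alpha$ and $\gamma$, over rough reproducing kernel Hilbert spaces (RKHS), functions of bounded variation, or Besov balls with $sp<d$.

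In this paper, the entropy is measured by covering numbers in $L_r$ for any $r\ge1$, and the sharp rate is obtained as a function of $(\alpha,\gamma,\rho,r)$ for $\gamma\le r$. There are two regimes. When $\rho<r$, the rate $n^{-1/\kappa_0}$ holds without bracketing, without a H\"older condition and without logarithms. When $\rho>r$, small groups of patients with atypical thresholds and decisive responses can mask the weak signal from the majority. The H\"older condition limits how decisive they can be, and $\gamma$ enters the rate. Both regimes occur for Besov balls, where they meet at $s=d/(2p)$.

The paper proceeds as follows. Section 2 sets out the model and the estimate. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Appendix A proves the upper bounds, and Appendix B constructs the least favorable examples.

\section{A general framework of personalized MCID}

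\subsection{Formulating MCID}

Let $X\in\mathbb R$ be the diagnostic measurement, $Y\in\{-1,1\}$ the patient-reported outcome, and $Z$ the clinical profile, with law $\mu$. Write $p_z(x)=P(Y=1|X=x,Z=z)$ and $\eta(x,z)=2p_z(x)-1$. We assume that there is a measurable function $c^*$ with
\begin{equation}
(x-c^*(z))\,\eta(x,z)\ge0 .
\label{eqn:sign}
\end{equation}
This holds if $p_z$ is increasing and $p_z(c^*(z))=1/2$, as in Hedayat et al. (2013). The training sample $(x_i,y_i,z_i)_{i=1}^n$ consists of independent copies of $(X,Y,Z)$. Probabilities involving $\hat c(Z)$ refer to both the sample and an independent new profile $Z$.

The estimate takes three inputs. The first is a reference probability measure $\nu$ on the profiles, such as Lebesgue measure on $[0,1]^d$. The second is a density bound $M\ge1$. The third is a countable dictionary $\cal G$ of measurable functions, with weights $\Lambda(g)\ge0$ such that $\sum_{g\in\cal G}e^{-\Lambda(g)}\le1$.

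\subsection{Comparing two thresholds}

Suppose that a candidate threshold $u$ lies well above a challenger $v$. Positive responses just above $v$ are then evidence for the challenger. For a scale $0<t\le1/4$, define
$$
\varphi_t(x;u,v)=I(u>v+3t)\,I(t\le x-v\le 2t)-I(u<v-3t)\,I(t\le v-x\le 2t),
$$
and compare two functions $h$ and $g$ by
$$
T_t(h,g)=\frac1n\sum_{i=1}^n y_i\,\varphi_t\big(x_i;h(z_i),g(z_i)\big).
$$
Large values favor $g$. The window stays at distance at least $t$ from both thresholds, so approximation errors below $t/2$ cause no bias, however steep $p_z$ may be.

The candidates are built so that such small errors are never corrected. A {\it chain} is a finite sequence $\omega=(g_0;g_1,k_1;\ldots;g_J,k_J)$ with $J\ge0$, $g_j\in\cal G$ and positive integers $k_j$. Let $S_0$ be the whole profile space, and let $S_j=\{z:|g_j(z)-g_{j-1}(z)|>2^{-k_j}\}$ for $j\ge1$. Put $h_0=g_0$, let $h_j$ equal $g_j$ on $S_j$ and $h_{j-1}$ elsewhere, and write $h_\omega=h_J$. By induction,
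\begin{equation}
|h_\omega-g_J|\le\sum_{j=1}^J2^{-k_j}\quad\mbox{everywhere}.
\label{eqn:patch}
\end{equation}
With $k_0=0$, set $L_j=\sum_{i=0}^j(\Lambda(g_i)+k_i+1)$ and $L(\omega)=L_J$. Then
\begin{equation}
\sum_\omega e^{-L(\omega)}\le\sum_{J\ge0}e^{-(J+1)}(e-1)^{-J}\le1 .
\label{eqn:kraft}
\end{equation}
Each link of the chain is charged according to the size of the set that it modifies:
$$
\pen_t(\omega)=\sum_{j=0}^J\Big(3M\sqrt{t\,\nu(S_j)L_j/n}+L_j/n\Big).
$$

\subsection{Estimating MCID}

The estimate at scale $t$ is $\hat c_t=h_{\hat\omega}$, where
\begin{equation}
\hat\omega=\argmin_\omega\Gamma(\omega),\qquad
\Gamma(\omega)=\sup_{\omega'}\big\{T_t(h_\omega,h_{\omega'})-\pen_t(\omega')\big\}+\pen_t(\omega).
\label{eqn:est}
\end{equation}
Since $|T_t|\le1$ and $\pen_t(\omega)\ge L(\omega)/n$, (\ref{eqn:kraft}) shows that both optimizations reduce to finite sets. Ties are broken by a fixed enumeration.

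The scales are then combined from coarse to fine. Let $t_l=2^{-l}$ for $2\le l\le l_n=1+\lceil\log_2n\rceil$, and put $\tilde c_2=\hat c_{t_2}$. For $l\ge3$, let $\tilde c_l(z)$ be the point of $[\tilde c_{l-1}(z)-12t_l,\ \tilde c_{l-1}(z)+12t_l]$ closest to $\hat c_{t_l}(z)$. The final estimate is $\hat c=\tilde c_{l_n}$.

Several ingredients are borrowed. Estimation by pairwise tests follows Birg\'e (2006), and (\ref{eqn:est}) has the form of the penalized criterion of Baraud and Birg\'e (2018). Level-wise square root penalties appear in Tsybakov and van de Geer (2005), and truncation along a chain goes back to Ossiander (1987). The combination of scales is in the spirit of Lepski (1990). The gain here comes from pairing the offset window with the sparse links $S_j$.

\section{Asymptotic theory}

The rates are derived under four assumptions, in which $a_1,\ldots,a_4$ are positive constants. Statements about $z$ are required for $\mu$-almost every $z$.

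{\it Assumption A.} There are $r\in[1,\infty)$ and $\rho>0$ such that, for each $0<\epsilon\le1$, some $g\in\cal G$ satisfies $\|g-c^*\|_{L_r(\nu)}\le\epsilon$ and $\Lambda(g)\le a_1\epsilon^{-\rho}$.

Assumption A replaces both the approximation and the entropy assumptions of Hedayat et al. (2013). Let $H(\epsilon,{\cal F},L_r(\nu))$ be the logarithm of the $\epsilon$-covering number of a class $\cal F$. If it is $O(\epsilon^{-\rho})$, take $\cal G$ to be the union of minimal $2^{-j}$-nets ${\cal N}_j$, $j\ge0$, with weight $\log|{\cal N}_j|+j+1$ on ${\cal N}_j$. Then Assumption A holds uniformly over $c^*\in\cal F$. One dictionary can serve countably many classes, with different $r$ and $\rho$, by adding the index of the class to the weight.

{\it Assumption B.} There is $\alpha>0$ such that $P(|\eta(X,z)|\le\xi\,|Z=z)\le a_2\xi^\alpha$ for all $\xi>0$.

{\it Assumption C.} There is $\gamma\ge0$ such that $|\eta(X,Z)|\le a_3|X-c^*(Z)|^\gamma$ almost surely.

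These are Assumptions B and C of Hedayat et al. (2013), except that $\gamma=0$ is allowed. With $\gamma=0$ and $a_3=1$, Assumption C is vacuous.

{\it Assumption D.} We have $\mu\le M\nu$. Given $Z=z$, $X$ has a density $f_z\le M$, and $f_z\ge a_4$ on $[c^*(z)-1,c^*(z)+1]$.

The radius 1 fixes the unit of $X$. Assumptions B--D force $\gamma\le1/\alpha$, since $2a_4\xi\le P(|X-c^*(z)|\le\xi|Z=z)\le a_2(a_3\xi^\gamma)^\alpha$ for $\xi\le1$. Below, $C$ and the constants hidden in $\lesssim$ depend only on the exponents and constants in the assumptions, unless stated otherwise.

For a measurable function $h$, define
$$
{\cal B}_t(h)=\{z:|h(z)-c^*(z)|>t/2\},\qquad b_t(h)=\int_{{\cal B}_t(h)}|h-c^*|^\gamma\,d\nu .
$$

\begin{lemma}
Under Assumptions B--D, there are $a_5,a_6>0$ such that for all fixed $h,g$ and $0<t\le1/4$,
\begin{eqnarray*}
ET_t(h,g)&\le&a_5\,t\,b_t(h),\\
ET_t(g,h)&\ge&a_6\,t^{1+1/\alpha}\mu\big(\{|g-h|>3t\}\setminus{\cal B}_t(h)\big)-a_5\,t\,b_t(h).
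\end{eqnarray*}
\end{lemma}

\begin{lemma}
Under Assumptions B--D, for $0<t\le1/4$,
$$
P\big(|\hat c_t(Z)-c^*(Z)|>4t\big)\le Ct^{-1/\alpha}\inf_\omega\big\{b_t(h_\omega)+t^{-1}\pen_t(\omega)\big\}.
$$
\end{lemma}

Lemma 2 is an oracle inequality, and the main result follows by choosing a suitable chain. Define
\begin{equation}
\kappa=1+\frac2\alpha+\rho+\Big(\frac1\alpha-\gamma\Big)\Big(\frac\rho r-1\Big)_+,\qquad
\theta=\min\Big(\frac12,\frac r{r+\rho}\Big).
\label{eqn:kappa}
\end{equation}

\begin{theorem}
Suppose that Assumptions A--D hold with $\gamma\le r$. Then for all $n\ge2$ and $0<\xi\le1$,
$$
P\big(|\hat c(Z)-c^*(Z)|>\xi\big)\le C\,\ell_n\,(n\xi^\kappa)^{-\theta},
$$
where $\ell_n=1$ if $\rho\ne r$, and $\ell_n=(\log n)^{r+1}$ if $\rho=r$.
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem 1 with $\rho\ne r$, $|\hat c(Z)-c^*(Z)|=O_p(n^{-1/\kappa})$. If also $2/\alpha+\rho>1$ and $\hat c$ is truncated to a fixed bounded interval containing the range of $c^*$, then $E|\hat c(Z)-c^*(Z)|=O(n^{-1/\kappa})$.
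\end{corollary}

The restriction $\gamma\le r$ includes every H\"older exponent $\gamma\le1$. If $\gamma>r$, then Assumption C also holds with exponent $r$, and the theorem applies with that exponent.

For $r=1$ and $\gamma=0$, $\kappa$ reproduces the two rates of Mammen and Tsybakov (1999). When $\rho>1$, it is strictly smaller than their $(1+1/\alpha)(1+\rho)$ as soon as $r>1$ or $\gamma>0$. For illustration, let $c^*$ lie in an RKHS whose kernel has eigenvalues $O(j^{-2/\rho})$ in $L_2(\nu)$, with $\rho<2$. Its unit ball is an ellipsoid with semi-axes $O(j^{-1/\rho})$ and has $L_2$ entropy $O(\epsilon^{-\rho})$. Corollary 1 then gives $n^{-1/\kappa_0}$ with no H\"older condition. For $\alpha=1$ and $\rho=3/2$, this is $n^{-2/9}$. Even if a bracketing entropy of the same order is granted, Mammen and Tsybakov (1999) give $n^{-1/5}$, and Hedayat et al. (2013) give at best $n^{-1/9}$.

We turn to optimality. Let $\nu$ be Lebesgue measure on $[0,1]^d$, and fix $\alpha>0$ and $0\le\gamma\le1/\alpha$. Let ${\cal P}({\cal F})$ consist of the distributions that satisfy (\ref{eqn:sign}) and Assumptions B--D with $c^*\in\cal F$. We take $a_2\ge\frac52(4+2\cdot3^{1/\alpha})^\alpha$, $a_3\ge1$, $a_4\le1/4$ and $M\ge2^d$. The minimax rate is
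$$
R_n({\cal F})=\inf\Big\{\xi>0:\ \inf_{\tilde c}\sup_{P\in{\cal P}({\cal F})}P\big(|\tilde c(Z)-c^*(Z)|\ge\xi\big)<\frac14\Big\},
$$
where $\tilde c$ ranges over all estimates.

\begin{theorem}
For every $\rho>0$ and $r\in[1,\infty)$, there is a uniformly bounded class $\cal F$ on $[0,1]$, not depending on $n$, such that $H(\epsilon,{\cal F},L_r(\nu))=O(\epsilon^{-\rho})$ and $\liminf_nn^{1/\kappa}R_n({\cal F})>0$.
\end{theorem}

The slower regime also occurs for standard smoothness classes. Recall that the norm of $B^s_{p,\infty}([0,1]^d)$ is $\|c\|_p+\sup_{u>0}u^{-s}\omega_k(c,u)_p$, where $\omega_k$ is the $L_p$ modulus of smoothness of an integer order $k>s$.

\begin{theorem}
Let $\cal F$ be a ball centered at $0$ in $B^s_{p,\infty}([0,1]^d)$, where $s>0$, $1\le p<\infty$ and $\gamma\le p$. Then $R_n({\cal F})=n^{-1/\kappa_B+o(1)}$, where
$$
\kappa_B=1+\frac2\alpha+\frac ds+\Big(\frac1\alpha-\gamma\Big)\Big(\frac d{sp}-2\Big)_+ .
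$$
If $s>d/(2p)$ or $\gamma=1/\alpha$, then $R_n({\cal F})\asymp n^{-1/\kappa_B}$.
\end{theorem}

The lower bounds in Theorems 2 and 3 use only response curves $p_z$ that are continuous and strictly increasing on the support of $X$. They therefore hold in the monotone model of Hedayat et al. (2013).

The transition in Theorem 3 is at half the smoothness needed for continuity of $c^*$. The same exponent, with $s=p=1$, holds for a ball of functions of bounded variation. Indeed, such a ball lies in a ball of $B^1_{1,\infty}$, and (\ref{eqn:bump}) below also bounds the total variation. This class contains thresholds that jump between subgroups of patients. With $d=5$ and $\alpha=1$, its minimax rate is $n^{-1/8}$ under Assumption C with $\gamma=1$, and $n^{-1/11+o(1)}$ without that assumption.

\section{Closing remarks}

This paper identifies the sharp rate for the personalized MCID under covering entropy, and shows when the H\"older condition on the response curve matters. The results have limits. They concern a new estimate rather than the $\psi_\delta$-estimate. This estimate requires $\nu$, a density bound and a dictionary, and no efficient algorithm for it is claimed. Theorem 2 is a worst-case statement under covering entropy, so particular classes may allow faster rates. The logarithm at $\rho=r$, the $o(1)$ term in Theorem 3, and the sharp exponent when both $\gamma$ and $\rho$ exceed $r$ are left open.

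\section*{Appendix A: technical proofs}

Throughout both appendices, $\lambda=1/\alpha$.

\medskip\noindent{\bf Proof of Lemma 1.} For fixed $z$, the function $\varphi_t$ is supported on one window of length $t$, whose conditional probability is at most $Mt$.

Consider $\varphi=\varphi_t(x;h(z),g(z))$. If $\varphi=1$, then $x<h(z)-t$. In that case, by (\ref{eqn:sign}), $\eta\varphi>0$ requires $c^*(z)\le x<h(z)-t$. Likewise, if $\varphi=-1$, then $\eta\varphi>0$ requires $h(z)+t<x\le c^*(z)$. In both cases $z\in{\cal B}_t(h)$ and $|\eta|\le a_3|h(z)-c^*(z)|^\gamma$. Integration gives the first inequality with $a_5=a_3M^2$.

Now consider $\varphi=\varphi_t(x;g(z),h(z))$. On ${\cal B}_t(h)$, $\eta\varphi<0$ requires $x$ to lie between $h(z)$ and $c^*(z)$. So this set contributes at least $-a_5tb_t(h)$. Off ${\cal B}_t(h)$, $\varphi$ vanishes unless $|g(z)-h(z)|>3t$. When it does not vanish, its window lies within $5t/2\le1$ of $c^*(z)$, on the side where $\eta\varphi=|\eta|$. The window has conditional probability at least $a_4t$. Choose $\xi$ with $a_2\xi^\alpha=a_4t/2$. By Assumption B, $E(\eta\varphi|Z=z)\ge\xi a_4t/2=a_6t^{1+\lambda}$, which gives the second inequality.

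\medskip\noindent{\bf Proof of Lemma 2.} Fix a chain $\omega^*$ and write $h=h_{\omega^*}$.

{\it Step 1:} We bound the deviations uniformly over chains. Let $f_\omega=y\varphi_t(x;h(z),h_\omega(z))$. Let $\omega^-$ be $\omega$ without its last link, and put $d_\omega=f_\omega-f_{\omega^-}$, with $f_{\omega^-}=0$ if $J=0$. Then $|d_\omega|\le2$, and $d_\omega$ vanishes off $S_J$. Each of the two functions is supported on one window, so $Ed_\omega^2\le4M^2t\nu(S_J)$.

Let $P_n$ be the empirical measure. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that if $|d|\le2$ and $Ed^2\le v$, then
$$
P\big(|(P_n-P)d|>\sqrt{2vu/n}+u/n\big)\le2e^{-u}\qquad\mbox{for all }u>0.
$$
Define
$$
U_\omega=\Big(|(P_n-P)d_\omega|-3M\sqrt{t\nu(S_J)L_J/n}-L_J/n\Big)_+ .
$$
Applying the inequality at $L_J+u$ gives $P(U_\omega>3M\sqrt{tu/n}+u/n)\le2e^{-L_J-u}$. Hence $EU_\omega\le2e^{-L_J}(3M\sqrt{t/n}+1/n)$. By (\ref{eqn:kraft}), $U=\sum_\omega U_\omega$ satisfies
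$$
EU\le2(3M\sqrt{t/n}+1/n)\le2\pen_t(\omega^*).
$$
Summing over the initial segments of a chain yields, for all $\omega$ simultaneously,
$$
|T_t(h,h_\omega)-\bar T_t(h,h_\omega)|\le\pen_t(\omega)+U,
$$
where $\bar T_t$ denotes the expectation of $T_t$ at fixed arguments. The same proof with the arguments exchanged gives $|T_t(h_\omega,h)-\bar T_t(h_\omega,h)|\le\pen_t(\omega)+U'$, with $EU'\le2\pen_t(\omega^*)$.

{\it Step 2:} By Step 1 and Lemma 1, $\Gamma(\omega^*)\le a_5tb_t(h)+U+\pen_t(\omega^*)$. Taking $\omega'=\omega^*$ in (\ref{eqn:est}) gives
$$
\Gamma(\hat\omega)\ge T_t(\hat c_t,h)-\pen_t(\omega^*)+\pen_t(\hat\omega)\ge\bar T_t(\hat c_t,h)-U'-\pen_t(\omega^*).
$$
Since $\Gamma(\hat\omega)\le\Gamma(\omega^*)$, the second part of Lemma 1 implies
$$
a_6t^{1+\lambda}E\mu\big(\{|\hat c_t-h|>3t\}\setminus{\cal B}_t(h)\big)\le2a_5tb_t(h)+6\pen_t(\omega^*).
$$
The set $\{|\hat c_t-c^*|>4t\}$ is contained in the union of ${\cal B}_t(h)$ and the set on the left. Finally, $\mu({\cal B}_t(h))\le M(2/t)^\gamma b_t(h)\lesssim t^{-\lambda}b_t(h)$, because $\gamma\le\lambda$.

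\medskip\noindent{\bf Proof of Theorem 1.} We first treat one scale and then combine the scales.

{\it Step 1:} Fix $t\le1/4$ with $nt^\kappa\ge1$, and put $m=nt^{1+\rho+2\gamma}$. By (\ref{eqn:kappa}),
\begin{equation}
\kappa=1+\rho+2\gamma+(\lambda-\gamma)/\theta,
\label{eqn:ident}
\end{equation}
so $1\le m\le n$. Choose $J\ge0$ with $2^J\le m^{1/(r+\rho)}<2^{J+1}$. For $0\le j\le J$, let $g_j$ be given by Assumption A at accuracy $\epsilon_j=t2^{-j}$, and put $w_j=1+\min(j,J-j)$. For $j\ge1$, let $k_j$ be the least integer with $2^{-k_j}\le t/(16w_j^2)$. This defines a chain $\omega$.

Since $\sum_jw_j^{-2}<4$, (\ref{eqn:patch}) gives $|h_\omega-g_J|\le t/4$. On ${\cal B}_t(h_\omega)$ we therefore have $|g_J-c^*|>t/4$ and $|h_\omega-c^*|\le2|g_J-c^*|$. As $\gamma\le r$,
$$
b_t(h_\omega)\le2^\gamma(t/4)^{\gamma-r}\epsilon_J^r\lesssim t^\gamma m^{-r/(r+\rho)}.
$$
Next, $k_j\lesssim1+j+\log(1/t)\lesssim\epsilon_j^{-\rho}$, so $L_j\lesssim t^{-\rho}2^{j\rho}$. For $j\ge1$, Markov's inequality gives
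$$
\nu(S_j)\le(3\epsilon_j2^{k_j})^r\lesssim2^{-jr}w_j^{2r},
$$
and the last bound also holds for $j=0$. Consequently,
$$
t^{-1-\lambda}\pen_t(\omega)\lesssim t^{\gamma-\lambda}m^{-1/2}\sum_{j=0}^J2^{j(\rho-r)/2}w_j^r+t^{2\gamma-\lambda}\,2^{J\rho}/m .
$$
The last term is at most $t^{\gamma-\lambda}m^{-r/(r+\rho)}$. The sum is bounded in three cases.
\begin{itemize}
\item If $\rho<r$, it is $O(1)$, because $w_j\le j+1$.
\item If $\rho>r$, it is $O(2^{J(\rho-r)/2})$, because $w_j\le J-j+1$. Moreover, $m^{-1/2}2^{J(\rho-r)/2}\le m^{-r/(r+\rho)}$.
\item If $\rho=r$, it is at most $(J+1)^{r+1}\lesssim\ell_n$.
\end{itemize}
Lemma 2 and (\ref{eqn:ident}) now give
\begin{equation}
P\big(|\hat c_t(Z)-c^*(Z)|>4t\big)\lesssim\ell_nt^{\gamma-\lambda}m^{-\theta}=\ell_n(nt^\kappa)^{-\theta}.
\label{eqn:scale}
\end{equation}

{\it Step 2:} Choose $l$ with $16t_l\le\xi<32t_l$. If $nt_l^\kappa<1$, the theorem holds by enlarging $C$. Otherwise $t_l\ge1/n$, so $4\le l\le l_n$.

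Suppose that $|\hat c_{t_j}(z)-c^*(z)|\le4t_j$ for all $2\le j\le l$. Then $|\hat c_{t_j}(z)-\hat c_{t_{j-1}}(z)|\le12t_j$ for $3\le j\le l$, and so $\tilde c_l(z)=\hat c_{t_l}(z)$. The remaining steps move the estimate by at most $12\sum_{j>l}t_j\le12t_l$. Hence $|\hat c(z)-c^*(z)|\le16t_l\le\xi$. Summing (\ref{eqn:scale}) over $t_2,\ldots,t_l$ gives a geometric series dominated by its last term, which proves the theorem.

\medskip\noindent{\bf Proof of Corollary 1.} The first statement is immediate. For the second, we check that $\kappa\theta>1$. If $\rho<r$, then $\kappa\theta=\kappa_0/2>1$. If $\rho>r$, then (\ref{eqn:ident}) gives $\kappa\theta=r(1+\rho)/(r+\rho)+2\gamma\theta+\lambda-\gamma>1$. Integrating the tail bound over the bounded range of the error gives $O(n^{-1/\kappa}+n^{-\theta})=O(n^{-1/\kappa})$.

\medskip\noindent{\bf Proof of the upper bounds in Theorem 3.} Put $\rho=d/s$. We use the following entropy bound (Edmunds and Triebel, 1996; Birg\'e and Massart, 2000). If $r\ge p$ and $1/r>1/p-s/d$, then a ball of $B^s_{p,\infty}([0,1]^d)$ has $L_r$ entropy $O(\epsilon^{-d/s})$. Each such $r$ satisfies $\gamma\le r$, so Theorem 1 applies.

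If $s>d/(2p)$, then $1/\rho>1/p-1/\rho$. Some admissible $r$ therefore exceeds $\rho$, and $\kappa=\kappa_0=\kappa_B$. If $\gamma=\lambda$, any admissible $r\ne\rho$ gives $\kappa=\kappa_B$. If $s\le d/(2p)$, let $1/r$ decrease to $1/p-1/\rho$. Then $\rho/r-1$ decreases to $\rho/p-2\ge0$, and $\kappa$ tends to $\kappa_B$.

\section*{Appendix B: least favorable examples}

This appendix proves Theorem 2 and the lower bounds in Theorem 3. Step 2 adapts the hypercube argument of Mammen and Tsybakov (1999) to monotone curves satisfying Assumption C. Step 3 is a second moment argument, and Step 4 uses moment matching as in Lepski et al. (1999).

We repeatedly use the following fact. For two laws $Q_+,Q_-$ of the sample, any estimate $\tilde c$ and any $z$,
\begin{equation}
\frac12\sum_{\sigma=\pm}Q_\sigma\big(|\tilde c(z)-\sigma t|\ge t\big)\ge\frac{1-\TV(Q_+,Q_-)}2 .
\label{eqn:two}
\end{equation}
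It holds because the events $|\tilde c(z)-t|<t$ and $|\tilde c(z)+t|<t$ are disjoint.

\medskip{\it Step 1: the response curves.} Let $X$ be uniform on $[-2,2]$ and independent of $Z$. Fix $0<t\le1/2$, and put $m_0=t^\lambda$ and $m_1=t^\gamma$, so that $m_0\le m_1\le1$. Define
$$
V_+(v)=\left\{\begin{array}{ll}-((1-v)/3)^\lambda,&-2\le v\le1,\\ (v-1)^\lambda,&1\le v\le2,\\ \sign(v),&|v|\ge2.\end{array}\right.
$$
Let $V_-(v)=-V_+(-v)$, $W(v)=\sign(v)\min((|v|-2)_+,1)$ and $a_0=1/(4+2\cdot3^\lambda)$. For $\sigma=\pm$ and $m\in[m_0,m_1]$, set
$$
\eta_{\sigma,m}(x)=a_0\big\{mV_\sigma(x/t)+(2m_1-m)W(x/t)+\sign(x)(|x|-3t)_+^\lambda\big\}.
$$
This curve is continuous and strictly increasing, has its root at $\sigma t$, and is bounded by $1/2$ in absolute value on $[-2,2]$.

We check Assumptions B and C. Write $\delta=|x-\sigma t|\le3$. For $|x|\le2t$,
$$
(\delta/3)^\lambda\le m(\delta/(3t))^\lambda\le|\eta_{\sigma,m}|/a_0\le m_1\min(1,(\delta/t)^\lambda)\le\delta^\gamma .
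$$
For $|x|>2t$, we have $t\le\delta\le5\max(t,|x|-3t)$ and $|x|-3t\le\delta$. Therefore
$$
(\delta/5)^\lambda\le t^\lambda+(|x|-3t)_+^\lambda\le|\eta_{\sigma,m}|/a_0\le2t^\gamma+\delta^\lambda\le(2+3^\lambda)\delta^\gamma .
$$
Thus $a_0(\delta/5)^\lambda\le|\eta_{\sigma,m}|\le\delta^\gamma$. Any assignment of these curves to profiles satisfies Assumptions B and C with $a_2=\frac52a_0^{-\alpha}$ and $a_3=1$.

The curves have the affine form
\begin{equation}
\eta_{\sigma,m}=\eta_0+m\chi+\sigma m\psi .
\label{eqn:affine}
\end{equation}
Here $\eta_0$, $\chi$ and $\psi$ do not depend on $(\sigma,m)$, and $\chi$ and $\psi$ vanish for $|x|\ge3t$. Also $|\eta_0|\le1/2$ and $|m\chi+\sigma m\psi|=a_0m|V_\sigma-W|\le m/2$. Note that $P(|X|\le3t)=3t/2$. Note also that the $\chi^2$-divergence between two sign variables with means $\eta$ and $\eta'$ is $(\eta-\eta')^2/(1-\eta'^2)$, which is at most $\frac43(\eta-\eta')^2$ when $|\eta'|\le1/2$.

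\medskip{\it Step 2: the rate $n^{-1/\kappa_0}$ for Besov balls.} Put $\rho=d/s$. Divide $[0,1]^d$ into $N=q^d$ equal cubes. Call the concentric cube of half the side length the core, and let $\mu$ be uniform on the union of the cores. Then $\mu\le2^d\nu$. Let $u_k$ be rescaled copies of one smooth bump, with $0\le u_k\le1$, supported inside cube $k$ and equal to 1 on its core.

The supports are disjoint. Hence the derivatives of order $j$ of $\sum_{k\in I}\pm u_k$ have $L_p$ norm $O(q^j(|I|/N)^{1/p})$. Its modulus of smoothness of order $j>s$ at step $u$ is then $O(\min(1,(qu)^j)(|I|/N)^{1/p})$. This gives
\begin{equation}
\Big\|\sum_{k\in I}\pm u_k\Big\|_{B^s_{p,\infty}}\le Cq^s(|I|/N)^{1/p}.
\label{eqn:bump}
\end{equation}

For signs $\sigma_1,\ldots,\sigma_N$, let $c^*=t\sum_k\sigma_ku_k$ and use the curve $\eta_{\sigma_k,m_0}$ on core $k$. By (\ref{eqn:bump}), $c^*$ lies in the ball when $q=\lfloor at^{-1/s}\rfloor$ with a small constant $a$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $2ntm_0^2/N\lesssim nt^{\kappa_0}$. This is at most $1/2$ when $t$ is a small multiple of $n^{-1/\kappa_0}$, and the total variation distance is then at most $1/2$ by Pinsker's inequality. Apply (\ref{eqn:two}) to $\sigma_k$ for $z$ in core $k$, and average over $z$ and the other signs. The average error probability is at least $1/4$, so $R_n\ge t$.

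This proves the lower bound in Theorem 3 when $\kappa_B=\kappa_0$. It also proves Theorem 2 when $\kappa=\kappa_0$: take $d=1$, $s=1/\rho$, $p=r$, and intersect the ball with $\{|c|\le1\}$.

\medskip{\it Step 3: Theorem 2 for $\rho>r$ and $\gamma<\lambda$.} Let $\mu=\nu$. For each $t=2^{-i}$, $i\ge1$, put
$$
\pi=\frac{m_0}{m_0+m_1}\le t^{\lambda-\gamma},\qquad e_t=2t\pi^{1/r},\qquad N_t=\lceil\exp(e_t^{-\rho})\rceil .
$$
Choose independent events $A_1,\ldots,A_{N_t}\subset[0,1]$, each of measure $\pi$. Let $P_{\sigma,l}$ use the curve $\eta_{\sigma,m_0}$ off $A_l$ and the curve $\eta_{-\sigma,m_1}$ on $A_l$. Its MCID is $\sigma t(1-2I_{A_l})$, which is at $L_r$ distance $e_t$ from a constant. Let $\cal F$ consist of all these functions, over all $t$.

At most $\log_2(2/\epsilon)$ values of $t$ have $e_t\ge\epsilon$, and each contributes at most $2\lceil\exp(\epsilon^{-\rho})\rceil$ functions. All other members of $\cal F$ are within $2\epsilon$ of a grid of $O(1/\epsilon)$ constants. Hence $H(\epsilon,{\cal F},L_r(\nu))=O(\epsilon^{-\rho})$.

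Since $(1-\pi)m_0=\pi m_1$, (\ref{eqn:affine}) shows that
$$
\bar\eta=(1-\pi)\eta_{\sigma,m_0}+\pi\eta_{-\sigma,m_1}
$$
does not depend on $\sigma$. Let $\bar P$ use $\bar\eta$ for every profile. The curve of $P_{\sigma,l}$ differs from $\bar\eta$ by $(I_{A_l}(z)-\pi)(\eta_{-\sigma,m_1}-\eta_{\sigma,m_0})(x)$. Write $F_l=dP_{\sigma,l}/d\bar P$. Independence of the $A_l$ gives $\bar E(F_lF_{l'})=1$ for $l\ne l'$, while
$$
\bar EF_l^2\le1+2t\pi m_1^2\le1+2t^{1+\lambda+\gamma}.
$$
The mixture $Q_\sigma=N_t^{-1}\sum_lP_{\sigma,l}^n$ therefore satisfies
$$
\chi^2(Q_\sigma,\bar P^n)\le N_t^{-1}\exp(2nt^{1+\lambda+\gamma}).
$$
In the present case $\kappa=1+\lambda+\gamma+\rho+\rho(\lambda-\gamma)/r$, so $\log N_t\ge2^{-\rho}t^{1+\lambda+\gamma-\kappa}$. Take the largest dyadic $t$ with $nt^\kappa\le2^{-\rho-2}$. The divergence is then at most $N_t^{-1/2}\to0$, and so $\TV(Q_+,Q_-)\to0$. Under $P_{\sigma,l}$, $c^*(Z)=\sigma t$ except with probability $\pi\to0$. By (\ref{eqn:two}), the maximal error probability is at least $1/2-o(1)$. Thus $R_n({\cal F})\ge t\asymp n^{-1/\kappa}$ for large $n$.

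\medskip{\it Step 4: Theorem 3 for $s<d/(2p)$ and $\gamma<\lambda$.} With $\rho=d/s$, we now have
$$
\kappa_B=1+2\gamma+\rho+\rho(\lambda-\gamma)/p .
$$
Fix $\epsilon>0$ and put $t=n^{-1/\kappa_B-\epsilon}$. Let $K$ be an integer to be chosen later. In this step, constants may depend on $K$.

Put $v_i=im_1/K$ for $1\le i\le K$. These lie in $[m_0,m_1]$ for large $n$. The matrix $((i/K)^j)_{i,j=1}^K$ is invertible, so there are numbers $b_i$ with
$$
\sum_{i=1}^Kb_iv_i^j=m_0^j\quad(1\le j\le K),\qquad\sum_{i=1}^K|b_i|\le Cm_0/m_1 .
$$
For $\sigma=\pm$, let $\Pi_\sigma$ be the law of a random pair $(\varsigma,m)$. It gives mass proportional to 1 to $(\sigma,m_0)$, and mass proportional to $|b_i|$ to $(-\sigma\sign(b_i),v_i)$. The law of $m$ does not depend on $\sigma$, and $E(\varsigma m^j)=0$ for $1\le j\le K$. Hence all joint moments of $(m,\varsigma m)$ of total degree at most $K$ agree under $\Pi_+$ and $\Pi_-$. Also $\pi:=\Pi_\sigma(\varsigma\ne\sigma)\le Ct^{\lambda-\gamma}$.

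Use the cubes and the measure $\mu$ of Step 2, with $q=\lfloor at^{-(1+(\lambda-\gamma)/p)/s}\rfloor$. Draw $(\varsigma_k,m^{(k)})$ independently from $\Pi_\sigma$, and use the curve $\eta_{\varsigma_k,m^{(k)}}$ on core $k$. The MCID is
$$
c^*=\sigma t-2\sigma t\sum_{k\in I}u_k,\qquad I=\{k:\varsigma_k\ne\sigma\}.
$$
With probability at least $15/16$, $|I|/N\le16\pi$. On this event, (\ref{eqn:bump}) shows that $c^*$ lies in the ball, provided that $a$ is small and $n$ is large.

Let $Q_\sigma$ be the resulting mixture law of the sample. Condition on all $(x_i,z_i)$, whose law does not depend on $\sigma$. The responses in different cubes are then independent, and those with $|x_i|>3t$ carry no information. Consider the $n_k$ remaining observations in cube $k$. By (\ref{eqn:affine}), their likelihood ratio with respect to the curve $\eta_0$ is
$$
\prod_i(1+D_i\zeta_i),\qquad D_i=m\chi(x_i)+\varsigma m\psi(x_i),\qquad\zeta_i=\frac{y_i}{1+y_i\eta_0(x_i)} .
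$$
Under $\eta_0$, the $\zeta_i$ are independent, with mean 0 and variance at most 2. Their products over distinct subsets are therefore orthogonal. Expand the likelihood ratio and average over $\Pi_\pm$. The terms of degree at most $K$ agree, and a coefficient of degree $j$ is at most $m_1^j$ in absolute value. The squared $L_2$ distance between the two averaged ratios is thus at most
$$
4\sum_{j>K}\binom{n_k}{j}(2m_1^2)^j .
$$
Now $E\binom{n_k}{j}\le(3nt/(2N))^j/j!$. Put
$$
\tau=3ntm_1^2/N\lesssim nt^{\kappa_B}=n^{-\epsilon\kappa_B}.
$$
For large $n$, the expected squared distance is at most $4e\tau^{K+1}$. By the Cauchy--Schwarz inequality and subadditivity of total variation over the cubes,
$$
\TV(Q_+,Q_-)\le2N\tau^{(K+1)/2}.
$$
The number $N$ is bounded by a power of $n$ that does not depend on $K$. So the right side tends to 0 for a sufficiently large fixed $K$.

Finally, apply (\ref{eqn:two}), and discard the events $c^*(Z)\ne\sigma t$ and $c^*\notin\cal F$. The maximal error probability is at least $1/2-1/16-\pi-o(1)>1/4$. Hence $R_n({\cal F})\ge n^{-1/\kappa_B-\epsilon}$ for large $n$. As $\epsilon$ is arbitrary, Theorem 3 follows.

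\end{document}
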